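\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{times}
\usepackage[round,authoryear]{natbib}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\pto}{\xrightarrow{p}}

\begin{document}
\title{Limit laws for estimated bounds on probabilities of causation:\\ an exact identity approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The sharp bounds on binary probabilities of causation (PoCs) are minima or maxima of finitely many affine functions, divided by a common denominator. Cheng, Mao, Pearl and Li found the limit law of their plug-in estimators, as a basis for choosing sample sizes. Their proof uses the multivariate delta method when one term is active, and Hadamard directional differentiability with the directional delta method when several terms tie. We give a simpler proof. Near the true parameter, the estimation error of a PoC bound is exactly the expression in the limit law, multiplied by the ratio of the true to the estimated denominator. This takes one line of algebra, and Slutsky's lemma then gives both cases at once. The proof covers the full statement, including arbitrary ties, singular covariance matrices, and any denominator that is positive and differentiable at the true parameter.
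\end{abstract}

\section{Introduction}

Probabilities of causation (PoCs) measure how likely it is that a treatment was responsible for an outcome. They enter, for example, the selection of individuals who would respond to an intervention \citep{li2019unit} and personalized treatment decisions \citep{mueller2023}. \citet{pearl1999} defined the three basic PoCs within structural causal models. Data do not determine them in general, and \citet{tian2000} found the sharp bounds implied by experimental and observational distributions.

In practice these bounds are estimated, and the sample size must be matched to the estimation error. \citet{li2022size} studied this question for the probability of necessity and sufficiency. \citet{cheng2026} treated all three PoCs. Their main theorem states that the scaled error converges to a minimum or maximum of Gaussian linear forms, one for each term that is active at the true parameter. They prove it by showing that the bounds are Hadamard directionally differentiable and then applying the directional delta method \citep{shapiro1991,dumbgen1993,fang2019}. The case of a single active term has a separate proof, through Danskin's theorem and the ordinary delta method. More recently, \citet{zhou2026} also used Hadamard directional differentiability, for attribution bounds in larger causal graphs.

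This paper proves the theorem of \citet{cheng2026} without these tools. Let $U_Q$ be the upper bound on a PoC $Q$, let $h_Q$ be its denominator, and let $\min_{j\in J_0}g_{U,j}^\top Z$ be the claimed limit. We observe that, as soon as the estimate $\hat\theta$ is close to the true parameter $\theta_0$,
\begin{equation}\label{eq:intro}
U_Q(\hat\theta)-U_Q(\theta_0)=\frac{h_Q(\theta_0)}{h_Q(\hat\theta)}\,\min_{j\in J_0}g_{U,j}^\top(\hat\theta-\theta_0).
\end{equation}
There is no remainder. The first factor tends to one, so multiplying by $\sqrt n$ gives the limit law.

The devices behind \eqref{eq:intro} are classical. Subtracting the true ratio times the denominator from the numerator is standard for a single ratio estimator \citep{fieller1954,cochran1977}. Doing so inside an optimization is the basis of fractional programming \citep{jagannathan1966,dinkelbach1967}, which \citet{semenova2026} recently applied to sharp causal bounds. For non-affine denominators we use Carath\'eodory's form of the derivative \citep{kuhn1991,acosta1994}. An exact slope followed by Slutsky's lemma is also the pattern of a familiar proof of the ordinary delta method, and \citet{cheng2026} discard inactive terms as we do. The limit theorems are theirs, and we claim only the shorter argument.

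The paper contributes the following:
\begin{itemize}
\item An exact local formula for the error of each bound, with or without ties (Lemma~\ref{lem:exact}).
\item A single proof of Theorems~1 and~2 of \citet{cheng2026}, with no added assumption, from this formula and Slutsky's lemma.
\item A direct justification of their simulated confidence intervals when the limit law is continuous (Corollary~\ref{cor:ci}).
\end{itemize}

\section{Preliminaries}

Let $X$ be a treatment with values $x,x'$ and $Y$ an outcome with values $y,y'$. We write $y_x$ for the event that $Y$ would equal $y$ under the intervention $X=x$, and likewise for the other values.

\begin{definition}[Probabilities of causation; \citealp{pearl1999}]
The probabilities of necessity, of sufficiency, and of necessity and sufficiency are
\[
\mathrm{PN}=P(y'_{x'}\mid x,y),\qquad \mathrm{PS}=P(y_x\mid x',y'),\qquad \mathrm{PNS}=P(y_x,y'_{x'}).
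\]
\end{definition}

The sharp bounds of \citet{tian2000} are
\begin{gather}
\max\left\{\begin{array}{l}0,\\ P(y_x)-P(y_{x'}),\\ P(y)-P(y_{x'}),\\ P(y_x)-P(y)\end{array}\right\}
\le \mathrm{PNS}\le
\min\left\{\begin{array}{l}P(y_x),\\ P(y'_{x'}),\\ P(x,y)+P(x',y'),\\ P(y_x)-P(y_{x'})+P(x,y')+P(x',y)\end{array}\right\},\notag\\[4pt]
\frac{\max\{0,\ P(y)-P(y_{x'})\}}{P(x,y)}\le \mathrm{PN}\le\frac{\min\{P(x,y),\ P(y'_{x'})-P(x',y')\}}{P(x,y)},\label{eq:pn}\\[4pt]
\frac{\max\{0,\ P(y_x)-P(y)\}}{P(x',y')}\le \mathrm{PS}\le\frac{\min\{P(x',y'),\ P(y_x)-P(x,y)\}}{P(x',y')}.\notag
\end{gather}
If $\theta\in\mathbb R^d$ lists the experimental and observational probabilities, then by inspection each pair of bounds has the form
\begin{equation}\label{eq:form}
U_Q(\theta)=\frac{\min_{1\le j\le J}(a_j^\top\theta+b_j)}{h_Q(\theta)},\qquad
L_Q(\theta)=\frac{\max_{1\le k\le K}(c_k^\top\theta+d_k)}{h_Q(\theta)},
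\end{equation}
with $h_Q$ equal to $1$, $P(x,y)$ or $P(x',y')$.

The only probabilistic tool in the main proof is Slutsky's lemma combined with the continuous mapping theorem, in the following textbook form \citep[Theorems~2.3 and~2.7]{vaart1998}. Here $\Rightarrow$ denotes convergence in distribution, and all vectors are finite-dimensional.

\medskip
\noindent\textbf{Slutsky's lemma.} \emph{Suppose that $Z_n\Rightarrow Z$, that $C_n\pto c$ for a constant $c$, and that $\psi$ is continuous. If $S_n=\psi(C_n,Z_n)$ with probability tending to one, then $S_n\Rightarrow\psi(c,Z)$.}

\section{Main Results}

Throughout this section, $U_Q$ and $L_Q$ are any functions of the form \eqref{eq:form}, where $h_Q$ is measurable, $h_Q(\theta_0)>0$, and $h_Q$ is differentiable at $\theta_0$. Where \eqref{eq:form} is undefined, they may be given any fixed value. The active sets are
\[
J_0=\operatorname*{arg\,min}_j\,(a_j^\top\theta_0+b_j),\qquad K_0=\operatorname*{arg\,max}_k\,(c_k^\top\theta_0+d_k).
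\]
For $j\in J_0$ and $k\in K_0$, the generalized gradients of \citet{cheng2026} can be written as
\[
g_{U,j}=\frac{a_j-U_Q(\theta_0)\nabla h_Q(\theta_0)}{h_Q(\theta_0)},\qquad
g_{L,k}=\frac{c_k-L_Q(\theta_0)\nabla h_Q(\theta_0)}{h_Q(\theta_0)}.
\]

We express the differentiability of $h_Q$ through a slope $s(\theta)\in\mathbb R^d$:
\begin{equation}\label{eq:slope}
h_Q(\theta)-h_Q(\theta_0)=s(\theta)^\top(\theta-\theta_0),\qquad s(\theta)\to s(\theta_0)=\nabla h_Q(\theta_0)\ \text{ as }\theta\to\theta_0.
\end{equation}
For the three PoCs, $h_Q$ is affine and $s$ is constant. In general, for $v=\theta-\theta_0\ne0$, take
\[
s(\theta)=\nabla h_Q(\theta_0)+\frac{h_Q(\theta)-h_Q(\theta_0)-\nabla h_Q(\theta_0)^\top v}{\|v\|^2}\,v,
\]
whose second term tends to zero by the definition of the derivative.

\begin{lemma}[Exact form of the error]\label{lem:exact}
For all $\theta$ in a neighborhood of $\theta_0$,
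\begin{equation}\label{eq:exact}
\begin{aligned}
U_Q(\theta)-U_Q(\theta_0)&=\min_{j\in J_0}G_{U,j}(\theta)^\top(\theta-\theta_0), &\quad G_{U,j}(\theta)&:=\frac{a_j-U_Q(\theta_0)s(\theta)}{h_Q(\theta)},\\
L_Q(\theta)-L_Q(\theta_0)&=\max_{k\in K_0}G_{L,k}(\theta)^\top(\theta-\theta_0), &\quad G_{L,k}(\theta)&:=\frac{c_k-L_Q(\theta_0)s(\theta)}{h_Q(\theta)}.
\end{aligned}
\end{equation}
\end{lemma}

\begin{proof}
At $\theta_0$, the denominator is positive and every term with $j\notin J_0$ exceeds every term with $j\in J_0$. These finitely many strict inequalities persist near $\theta_0$, so there the minimum in \eqref{eq:form} may be taken over $J_0$. Put $u=U_Q(\theta_0)$. For $j\in J_0$ we have $a_j^\top\theta_0+b_j=u\,h_Q(\theta_0)$, so \eqref{eq:slope} gives
\[
a_j^\top\theta+b_j-u\,h_Q(\theta)=\bigl(a_j-u\,s(\theta)\bigr)^\top(\theta-\theta_0).
\]
Divide by $h_Q(\theta)$ and minimize over $J_0$ to get the first identity. The second is the first applied to $-L_Q$.
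\end{proof}

If $h_Q$ is affine, then $G_{U,j}(\theta)=g_{U,j}\,h_Q(\theta_0)/h_Q(\theta)$, and the lemma is \eqref{eq:intro}.

Now let $\hat\theta$ be an estimator such that
\begin{equation}\label{eq:clt}
Z_n:=\sqrt n\,(\hat\theta-\theta_0)\Rightarrow Z\sim N(0,\Omega_r),
\end{equation}
where $\Omega_r$ may be singular. The case of interest is the vector of sample proportions from $m$ experimental and $n$ observational units, with $m/n\to r\in(0,\infty)$. Write $\hat U_Q=U_Q(\hat\theta)$ and $\hat L_Q=L_Q(\hat\theta)$. The two theorems below keep their original numbers.

\begin{theorem}[Unique optimizers; \citealp{cheng2026}]\label{thm:unique}
Suppose that \eqref{eq:clt} holds, $J_0=\{j^*\}$ and $K_0=\{k^*\}$. Then both bounds are differentiable at $\theta_0$, and
\begin{align*}
\sqrt n\,\bigl(\hat U_Q-U_Q(\theta_0)\bigr)&\Rightarrow N\bigl(0,\ \nabla U_Q(\theta_0)^\top\Omega_r\nabla U_Q(\theta_0)\bigr),\\
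\sqrt n\,\bigl(\hat L_Q-L_Q(\theta_0)\bigr)&\Rightarrow N\bigl(0,\ \nabla L_Q(\theta_0)^\top\Omega_r\nabla L_Q(\theta_0)\bigr).
\end{align*}
\end{theorem}

\begin{theorem}[Arbitrary active sets; \citealp{cheng2026}]\label{thm:main}
If \eqref{eq:clt} holds, then
\[
\sqrt n\,\bigl(\hat U_Q-U_Q(\theta_0)\bigr)\Rightarrow\min_{j\in J_0}g_{U,j}^\top Z,\qquad
\sqrt n\,\bigl(\hat L_Q-L_Q(\theta_0)\bigr)\Rightarrow\max_{k\in K_0}g_{L,k}^\top Z.
\]
\end{theorem}

\begin{proof}[Proof of Theorems~\ref{thm:unique} and~\ref{thm:main}]
By \eqref{eq:clt}, $\hat\theta\pto\theta_0$. Hence, with probability tending to one, Lemma~\ref{lem:exact} gives
\[
\sqrt n\,\bigl(\hat U_Q-U_Q(\theta_0)\bigr)=\min_{j\in J_0}G_{U,j}(\hat\theta)^\top Z_n,\qquad
\sqrt n\,\bigl(\hat L_Q-L_Q(\theta_0)\bigr)=\max_{k\in K_0}G_{L,k}(\hat\theta)^\top Z_n.
\]
Since $s$ and $h_Q$ are continuous at $\theta_0$, we have $G_{U,j}(\hat\theta)\pto g_{U,j}$ and $G_{L,k}(\hat\theta)\pto g_{L,k}$. A minimum or maximum of finitely many inner products is continuous, so Slutsky's lemma yields Theorem~\ref{thm:main}.

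If $J_0=\{j^*\}$, the first line of \eqref{eq:exact} has a single term, whose coefficient tends to $g_{U,j^*}$. Thus $U_Q$ is differentiable at $\theta_0$ with gradient $g_{U,j^*}$, and the limit $g_{U,j^*}^\top Z$ has the stated normal law. The same reasoning applies to $L_Q$, which proves Theorem~\ref{thm:unique}.
\end{proof}

\begin{remark}
The proof gives the two limits jointly. For Theorem~\ref{thm:main}, it uses neither the normality of $Z$ nor any property of the rate $\sqrt n$ except that it tends to infinity.
\end{remark}

The main proof is now complete. Directional derivatives enter \citet{cheng2026} in one more place. Because the active sets are unknown, their Corollary~2 simulates the limit law by the numerical delta method \citep{hong2018,fang2019}. Lemma~\ref{lem:exact} handles this step too. We treat $U_Q$; the same statement and proof hold for $L_Q$ with maxima over $K_0$.

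\begin{corollary}\label{cor:ci}
Assume \eqref{eq:clt}. Let $\hat\Omega_r\pto\Omega_r$ be positive semidefinite, and let $\epsilon_n\to0$, $\sqrt n\,\epsilon_n\to\infty$ and $B=B_n\to\infty$. For i.i.d.\ $\xi_b\sim N(0,I_d)$ independent of the data, put
\[
T_b=\frac{U_Q(\hat\theta+\epsilon_n\hat\Omega_r^{1/2}\xi_b)-U_Q(\hat\theta)}{\epsilon_n},\qquad b=1,\dots,B.
\]
Let $\hat F$ be their empirical distribution function, $q(\tau)=\inf\{t:\hat F(t)\ge\tau\}$, and $F$ the distribution function of $\min_{j\in J_0}g_{U,j}^\top Z$. Then $\hat F(t)\pto F(t)$ at every continuity point $t$ of $F$. If $F$ is continuous and $0<\alpha<1$, the interval
\[
\left[\hat U_Q-\frac{q(1-\alpha/2)}{\sqrt n},\ \hat U_Q-\frac{q(\alpha/2)}{\sqrt n}\right]
\]
contains $U_Q(\theta_0)$ with probability tending to $1-\alpha$.
\end{corollary}

\begin{proof}
The variables $W_b=\min_{j\in J_0}g_{U,j}^\top\Omega_r^{1/2}\xi_b$ are i.i.d.\ with distribution function $F$. Put $\theta^*=\hat\theta+\epsilon_n\hat\Omega_r^{1/2}\xi_1$. Then
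\[
(\hat\theta-\theta_0)/\epsilon_n\pto0,\qquad (\theta^*-\theta_0)/\epsilon_n\pto\Omega_r^{1/2}\xi_1.
\]
Applying Lemma~\ref{lem:exact} at $\theta^*$ and at $\hat\theta$ and subtracting, we get $T_1\pto W_1$. The pairs $(T_b,W_b)$ are identically distributed, so at a continuity point $t$ of $F$,
\[
E\bigl|\hat F(t)-F(t)\bigr|\le E\bigl|\mathbf 1\{T_1\le t\}-\mathbf 1\{W_1\le t\}\bigr|+\frac1{2\sqrt B}\to0.
\]

Now let $F$ be continuous, and write $S_n=\sqrt n\,(\hat U_Q-U_Q(\theta_0))$. Given $0<\tau<1$ and a small $\eta>0$, choose $t_\pm$ with $F(t_\pm)=\tau\pm\eta$. With probability tending to one, $t_-<q(\tau)\le t_+$, and Theorem~\ref{thm:main} gives $P(S_n\le t_\pm)\to\tau\pm\eta$. Since $\eta$ is arbitrary, both $P(S_n<q(\tau))$ and $P(S_n\le q(\tau))$ tend to $\tau$. The coverage probability $P(S_n\le q(1-\alpha/2))-P(S_n<q(\alpha/2))$ therefore tends to $1-\alpha$.
\end{proof}

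\begin{remark}
The conditions that $B\to\infty$ and that $F$ be continuous are not listed in Corollary~2 of \citet{cheng2026}. Continuity holds whenever $g_{U,j}^\top\Omega_r g_{U,j}>0$ for all $j\in J_0$. It cannot simply be dropped from a claim of exact coverage: if the PN upper bound equals $1$ throughout a neighborhood of $\theta_0$, the coverage tends to one. Theorems~\ref{thm:unique} and~\ref{thm:main} need no such condition.
\end{remark}

\section{Example: the PN upper bound}

The upper bound in \eqref{eq:pn} has both a random denominator and a possible tie. Let $p_1=P(y'_{x'})$, $p_2=P(x',y')$ and $p_3=P(x,y)>0$. Suppose that $u=(p_1-p_2)/p_3\le1$, so that $u$ is the true bound, and put $D_n=\hat p_1-\hat p_2-u\hat p_3$. For estimates near the truth, Lemma~\ref{lem:exact} reads
\[
\hat U_{\mathrm{PN}}-u=
\begin{cases}
D_n/\hat p_3, & u<1,\\
\min\{0,D_n\}/\hat p_3, & u=1.
\end{cases}
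\]

Assume that the two samples are independent and that each experimental arm has $m/2$ units. Then $\hat p_1$ has variance $2p_1(1-p_1)/m$. The term $\hat p_2+u\hat p_3$ averages $n$ independent variables with mean $p_1$ and second moment $p_2+u^2p_3$. Hence $\sqrt n\,D_n/\hat p_3\Rightarrow W\sim N(0,V)$, where
\[
V=\frac1{p_3^2}\left(\frac{2p_1(1-p_1)}{r}+p_2+u^2p_3-p_1^2\right).
\]
The scaled error converges to $W$ when $u<1$ and to $\min\{0,W\}$ at the tie.

Let $z_\tau$ denote the standard normal $\tau$-quantile. For $V>0$ and $\alpha<1/2$, these limits give the approximate sample size for a margin of error $\epsilon$ at confidence $1-\alpha$. It is $z_{1-\alpha/2}^2V/\epsilon^2$ when $u<1$. At the tie the error is one-sided, and it is $z_{1-\alpha}^2V/\epsilon^2$.

\section{Discussion}

The original proof of Theorem~\ref{thm:main} has four steps. It computes the directional derivative of the minimum along arbitrary converging directions, differentiates $1/h_Q$, proves a product rule by bounding a cross term, and invokes the directional delta method. One can shorten it by first applying the ordinary delta method to the vector of $J$ ratios and then treating the minimum of their estimates, as in Example~2.2 and Theorem~2.1 of \citet{fang2019}. That route still linearizes each ratio and relies on a general theorem to control the remainder. Lemma~\ref{lem:exact} replaces these steps by one subtraction, and the generalized gradients appear as its coefficients.

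The probabilistic input is also lighter. The directional delta method must deal with the maps $z\mapsto\sqrt n\,\{U_Q(\theta_0+z/\sqrt n)-U_Q(\theta_0)\}$, which change with $n$, and its usual proof needs the extended continuous mapping theorem. In our proof, the scaled error is one fixed continuous function of $Z_n$ and of coefficients that converge to constants, so Slutsky's lemma is enough.

Like the original theorem, the result applies to any quantity with bounds of the form \eqref{eq:form}, whether or not the variables are binary. It is also pointwise in $\theta_0$. The neighborhood in Lemma~\ref{lem:exact} shrinks as an inactive term approaches the optimum or as $h_Q(\theta_0)$ approaches zero, and we make no claim of uniformity in those regimes.

\section{Conclusion}

Near the true parameter, the error of an estimated PoC bound is exactly a minimum or maximum of inner products with $\hat\theta-\theta_0$, whose coefficients converge to the generalized gradients. Both limit theorems of \citet{cheng2026} follow from this identity by Slutsky's lemma, at their stated generality and without a separate limit argument for ties.

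\begin{thebibliography}{99}

\bibitem[Acosta and Delgado(1994)]{acosta1994}
Acosta, E. and Delgado, C. (1994). Fr\'echet vs.\ Carath\'eodory. \emph{American Mathematical Monthly}, 101(4):332--338.

\bibitem[Cheng et~al.(2026)]{cheng2026}
Cheng, T., Mao, R., Pearl, J., and Li, A. (2026). General sample size analysis for probabilities of causation: a delta method approach. arXiv:2602.17070.

\bibitem[Cochran(1977)]{cochran1977}
Cochran, W.~G. (1977). \emph{Sampling Techniques}. Wiley, third edition.

\bibitem[Dinkelbach(1967)]{dinkelbach1967}
Dinkelbach, W. (1967). On nonlinear fractional programming. \emph{Management Science}, 13(7):492--498.

\bibitem[D\"umbgen(1993)]{dumbgen1993}
D\"umbgen, L. (1993). On nondifferentiable functions and the bootstrap. \emph{Probability Theory and Related Fields}, 95(1):125--140.

\bibitem[Fang and Santos(2019)]{fang2019}
Fang, Z. and Santos, A. (2019). Inference on directionally differentiable functions. \emph{Review of Economic Studies}, 86(1):377--412. Numbering as in arXiv:1404.3763.

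\bibitem[Fieller(1954)]{fieller1954}
Fieller, E.~C. (1954). Some problems in interval estimation. \emph{Journal of the Royal Statistical Society, Series B}, 16(2):175--185.

\bibitem[Hong and Li(2018)]{hong2018}
Hong, H. and Li, J. (2018). The numerical delta method. \emph{Journal of Econometrics}, 206(2):379--394.

\bibitem[Jagannathan(1966)]{jagannathan1966}
Jagannathan, R. (1966). On some properties of programming problems in parametric form pertaining to fractional programming. \emph{Management Science}, 12(7):609--615.

\bibitem[Kuhn(1991)]{kuhn1991}
Kuhn, S. (1991). The derivative \`a la Carath\'eodory. \emph{American Mathematical Monthly}, 98(1):40--44.

\bibitem[Li et~al.(2022)]{li2022size}
Li, A., Mao, R., and Pearl, J. (2022). Probabilities of causation: Adequate size of experimental and observational samples. arXiv:2210.05027.

\bibitem[Li and Pearl(2019)]{li2019unit}
Li, A. and Pearl, J. (2019). Unit selection based on counterfactual logic. In \emph{Proceedings of the Twenty-Eighth International Joint Conference on Artificial Intelligence}.

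\bibitem[Mueller and Pearl(2023)]{mueller2023}
Mueller, S. and Pearl, J. (2023). Personalized decision making -- a conceptual introduction. \emph{Journal of Causal Inference}, 11(1):20220050.

\bibitem[Pearl(1999)]{pearl1999}
Pearl, J. (1999). Probabilities of causation: Three counterfactual interpretations and their identification. \emph{Synthese}, 121:93--149.

\bibitem[Semenova et~al.(2026)]{semenova2026}
Semenova, V., Khandamiryan, G., and Korobka, Y. (2026). Efficient estimation of sharp bounds in a class of potential outcomes models. arXiv:2612.38350.

\bibitem[Shapiro(1991)]{shapiro1991}
Shapiro, A. (1991). Asymptotic analysis of stochastic programs. \emph{Annals of Operations Research}, 30:169--186.

\bibitem[Tian and Pearl(2000)]{tian2000}
Tian, J. and Pearl, J. (2000). Probabilities of causation: Bounds and identification. \emph{Annals of Mathematics and Artificial Intelligence}, 28:287--313.

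\bibitem[van~der Vaart(1998)]{vaart1998}
van~der Vaart, A.~W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.

\bibitem[Zhou and Sun(2026)]{zhou2026}
Zhou, L. and Sun, X. (2026). Sharp bounds for posterior causal attribution given complete factual records. arXiv:2611.11307.

\end{thebibliography}

\end{document}
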